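\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\up}[1]{{\uparrow}#1}
\newcommand{\Ex}{\mathbb{E}}

\title{The Romero--Varanasi Inner Bound for Groupcasting over the
Broadcast Channel: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the inner bounds of Romero and
Varanasi, with and without binning, for the finite-alphabet memoryless
broadcast channel with any number of receivers and any set of groupcast
messages. One hashing code serves every superposition order and every
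rate split. Its encoder and decoders are analyzed together, by Jensen's
inequality and a single count of hash collisions. No covering lemma,
packing lemma, typical set or total variation estimate is needed. The code
and the use of Jensen's inequality come from separate methods of Yassaee,
Aref and Gohari, and the simplification comes from combining them.
\end{abstract}

\section{Introduction}
A transmitter on a shared medium is heard by every receiver in range,
whether or not that receiver wants what is being sent. The broadcast
channel (BC) with general message sets models this situation: each message
is addressed, or \emph{groupcast}, to its own subset of the receivers, and
any number of such messages may be sent at once.

Three coding techniques are classical. Superposition coding is due to
Cover \cite{cover} and Bergmans \cite{bergmans}, and rate-splitting to
Carleial \cite{carleial}. Marton \cite{marton} used binning to correlate
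the codewords of different receivers, and El Gamal and van der Meulen
\cite{egvdm} analyzed it through the mutual covering lemma. Liang and Kramer
\cite{lk} use all three for two receivers.

Romero and Varanasi \cite{rv} treat any number of receivers and any message
set. Their Theorem~1 combines rate-splitting with superposition along a
partial order, and draws on the error analysis and polymatroid theorem of
\cite{rvmac}. Their Theorem~3 adds binning. Its proof, given in outline,
also needs a recursive mutual covering lemma, which is obtained from a
variance estimate. Related general schemes appear in \cite{rg,lc,txw}. In
such codebook arguments one must also account for the dependence created
when the encoder selects its codewords; see \cite{lc}.

The closest methods to ours are two of Yassaee, Aref and Gohari. In the
first \cite{osrb,nosrb}, the messages and some shared check values are
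random hashes of the auxiliary sequences, and hashing nested tuples takes
the place of superposition. Muramatsu and Miyake \cite{mm} and Muramatsu
\cite{mur} develop similar codes, for which rate-splitting is unnecessary.
The analysis in \cite{osrb,nosrb} has three parts: a Slepian--Wolf theorem
for the decoders, a theorem that the hashes are nearly uniform, and a total
variation comparison of two protocols. The second method \cite{oneshot}
keeps random codebooks, makes the encoder and decoders stochastic, and bounds
the probability of success by Jensen's inequality. It is applied there to
the BC with two receivers, as is the Poisson matching lemma in \cite{la}.
In \cite{nosrb}, Jensen's inequality is used in this way for the hash
decoders, while the encoder needs a separate truncation and variance
argument.

Here, we put the hash encoder into the same application of Jensen's
inequality as the decoders. The uniformity theorem and the comparison of
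protocols then disappear, and one collision count handles all terminals.
This gives an inner bound (Theorem~\ref{thm:hash}) with no split rates and
no choice of order. We do not claim the form of this region as new: with
strict inequalities and positive check rates, it also follows by applying
\cite{osrb} or \cite{mur} to nested tuples. The contribution is its short
proof, including the boundary cases, and a substitution that derives the
bounds of \cite{rv} from it.

Specifically, Theorem~\ref{thm:rv} below contains \cite[Theorem~3]{rv}, and
Corollaries~\ref{cor:sup} and~\ref{cor:mink} contain
\cite[Theorems~1 and~2]{rv}, polymatroid assertion included. The proofs use
only Jensen's inequality, the weak law of large numbers and elementary
properties of entropy. The recursive mutual covering lemma is neither used
nor reproved.

\section{Preliminaries}
\subsection{The Discrete Memoryless Broadcast Channel}
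The channel has input $X\in\mathcal X$, outputs $Y_1,\dots,Y_K$ and law
$p(y_1,\dots,y_K|x)$, applied independently at each use. All alphabets are
finite, and $\log$ is to base two. Let $\sE$ be a non-empty family of
non-empty subsets of $\{1,\dots,K\}$. For each $S\in\sE$, a message of rate
$R_S\ge0$ must reach every receiver in $S$. The messages are independent and
uniform, and at block length $n$ message $S$ has $\lceil nR_S\rceil$ bits. A
code \emph{succeeds} when every receiver recovers all of its messages. The
\emph{achievable} rates are the closure of the set of rate vectors for which
the probability of success can be made to tend to one.

\subsection{Notation}
Fix a family $\sF\supseteq\sE$ of subsets of $\{1,\dots,K\}$, and set
$R_S=0$ for $S\in\sF\setminus\sE$. Write
\[
\sW_j=\{S\in\sF:j\in S\},\qquad \up S=\{T\in\sF:T\supseteq S\}.
\]
For $\sG\subseteq\sF$, let $U_\sG=(U_S:S\in\sG)$ for random variables, and
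$a(\sG)=\sum_{S\in\sG}a_S$ for numbers. An \emph{input law} is any pmf
$p(q,u_\sF,x)$ of a time-sharing variable $Q$, auxiliaries $U_\sF$ and the
input $X$. The outputs are generated from $X$ by the channel.

A family $\sG\subseteq\sF$ is an \emph{up-set} if $\up S\subseteq\sG$ for
all $S\in\sG$. Each $\sW_j$ is an up-set. A family $\sB\subseteq\sW_j$ is a
\emph{down-set of $\sW_j$} if $\sW_j\setminus\sB$ is an up-set. The empty
family is allowed in both cases.

As in \cite{rv}, a \emph{superposition order} is a partial order $\le$ on
$\sF$ for which $S\le T$ implies $S\subseteq T$. Replacing $\up S$ by
$\{T:T\ge S\}$ above defines \emph{$\le$-up-sets} and
\emph{$\le$-down-sets}. Since $\{T:T\ge S\}\subseteq\up S$, every up-set is
a $\le$-up-set, and every down-set of $\sW_j$ is a $\le$-down-set of
$\sW_j$. We write $U_{>S}=(U_T:T>S)$.

\section{Hashing-Based Inner Bound}
All of the coding is contained in a bound for one use of the channel. In it,
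$k_S$ counts the message bits of group $S$, and $l_S$ counts check bits that
are agreed in advance.

\begin{lemma}[One-Shot Hashing Lemma]\label{lem:hash}
Fix an input law and non-negative integers $k_S,l_S$ for $S\in\sF$. There is
a code for one channel use that carries $k_S$ bits to each group $S$ and
succeeds with probability at least $\Ex[1/(D_0D_1\cdots D_K)]$, where
\begin{align}
D_0&=\sum_{\text{up-sets }\sG}2^{k(\sG)+l(\sG)}\,p(U_\sG|Q),
\label{eq:D0}\\
D_j&=\sum_{\text{down-sets }\sB\text{ of }\sW_j}
\frac{2^{-l(\sB)}}{p(U_\sB|U_{\sW_j\setminus\sB},Y_j,Q)},
\qquad 1\le j\le K.\label{eq:Dj}
\end{align}
In each sum the empty family contributes $1$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:hash}.\end{proof}

Asking all other terms to vanish at large block length gives the inner
bound.

\begin{theorem}\label{thm:hash}
The non-negative rates $(R_S:S\in\sE)$ are achievable if, for some input law
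and some real numbers $(\rho_S:S\in\sF)$,
\begin{align}
R(\sG)+\rho(\sG)&\le H(U_\sG|Q)
&&\text{for all up-sets }\sG,\label{eq:enc}\\
\rho(\sB)&\ge H(U_\sB|U_{\sW_j\setminus\sB},Y_j,Q)
&&\text{for all $j$ and all down-sets $\sB$ of }\sW_j.\label{eq:dec}
\end{align}
\end{theorem}
\begin{proof}
Suppose first that every $\rho_S\ge0$, and that the inequalities are strict
for non-empty $\sG$ and $\sB$. Apply Lemma~\ref{lem:hash} to the $n$-fold
channel and $n$ independent copies of the input law, with
$k_S=\lceil nR_S\rceil$ and $l_S=\lceil n\rho_S\rceil$. By the law of large
numbers, $\frac1n\log$ of the term indexed by a non-empty $\sG$ or $\sB$
converges in probability to
\[
R(\sG)+\rho(\sG)-H(U_\sG|Q)<0
\qquad\text{or}\qquad
H(U_\sB|U_{\sW_j\setminus\sB},Y_j,Q)-\rho(\sB)<0,
\]
respectively. Thus $1/(D_0\cdots D_K)$, which lies in $(0,1]$, tends to one
in probability. Its mean therefore tends to one, and $R$ is achievable.

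We reduce the general case to this one by mixing in a little time division.
Let $\mu_j$ be the value of $I(X;Y_j)$ for uniform $X$. We may assume that
$\mu=\min_j\mu_j$ is positive. Indeed, if $\mu_j=0$, then $p(y_j|x)$ does
not depend on $x$, so $Y_j$ is independent of $(U_\sF,Q)$. Taking
$\sG=\sB=\sW_j$ then gives $R(\sW_j)=0$. Receiver $j$ has no bits to decode,
so we may replace its output by $X$. This preserves \eqref{eq:dec} and makes
$\mu_j=\log|\mathcal X|$. (If $|\mathcal X|=1$, this argument shows that all
rates are zero, and there is nothing to prove.)

Let $0<\epsilon<1/|\sF|$, $\lambda=1-\epsilon|\sF|$ and
$a=\log|\mathcal X|$. Form a new input law as follows. With probability
$\lambda$, use the given law. For each $T\in\sF$, with probability
$\epsilon$, let $X$ be uniform, $U_T=X$, and $Q$ and the other auxiliaries be
constant. Adjoin to $Q$ the record of which case occurred. The right sides
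of \eqref{eq:enc} and \eqref{eq:dec} become
\[
\lambda H(U_\sG|Q)+\epsilon|\sG|a
\qquad\text{and}\qquad
\lambda H(U_\sB|U_{\sW_j\setminus\sB},Y_j,Q)+\epsilon|\sB|(a-\mu_j).
\]
So the rates $\lambda R$ and the numbers
$\rho'_S=\lambda\rho_S+\epsilon(a-\mu/2)$ satisfy every inequality indexed
by a non-empty family strictly.

Finally, append $d$ fresh fair bits to each $U_S$, independent of everything
else, and add $d$ to each $\rho'_S$. Both sides of each inequality grow by
the same amount, $d|\sG|$ or $d|\sB|$, and for large $d$ all the $\rho'_S$
become non-negative. By the first paragraph, $\lambda R$ is achievable. Now
let $\epsilon\to0$.
\end{proof}

\section{Example of a Rate Region for the Two-Receiver BC}
Let $K=2$ and $\sE=\sF=\{1,2,12\}$, with sets written as strings, and let
$Q$ be constant. Theorem~\ref{thm:hash} has eight non-trivial constraints.
Choose $\rho_1,\rho_2,\rho_{12}$ to give equality for $\sG=\sF$,
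$\sB=\sW_1$ and $\sB=\sW_2$. With $J=I(U_1;U_2|U_{12})$, the other five
become
\begin{align*}
R_j+R_{12}&\le I(U_j,U_{12};Y_j), &&j=1,2,\\
R_1+R_2+R_{12}&\le I(U_j;Y_j|U_{12})+I(U_{3-j},U_{12};Y_{3-j})-J,
&&j=1,2,\\
R_1+R_2+2R_{12}&\le I(U_1,U_{12};Y_1)+I(U_2,U_{12};Y_2)-J.
\end{align*}
The three lines come from $\sG=\sW_j$, $\sB=\{j\}$ and $\sG=\{12\}$. This is
the familiar form of Marton's region with a common message
(cf.~\cite{lk}).

\section{Rate-Splitting, Superposition Coding and Binning}
We now recall the quantities in which the bounds of \cite{rv} are stated.

\begin{definition}
A vector $(\hat R_T:T\in\sF)$ is \emph{reconstructed from $R$} if there are
split rates $r_{S\to T}\ge0$, indexed by $S\in\sE$ and $T\in\sF$ with
$S\subseteq T$, such that
\[
R_S=\sum_T r_{S\to T}\quad(S\in\sE),\qquad
\hat R_T=\sum_S r_{S\to T}\quad(T\in\sF).
\]
\end{definition}

Given an input law and a superposition order, put
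\[
h_S=H(U_S|U_{>S},Q),\qquad \gamma(\sG)=h(\sG)-H(U_\sG|Q),
\]
and let $\mathcal P^{(j)}$ be the set of $r\in\mathbb R_+^\sF$ with
\begin{equation}\label{eq:pack}
r(\sB)\le I(U_\sB;Y_j|U_{\sW_j\setminus\sB},Q)
\qquad\text{for all $\le$-down-sets $\sB$ of }\sW_j.
\end{equation}
The next theorem is \cite[Theorem~3]{rv} when $Q$ is constant and $X$ is a
function of $U_\sF$. Neither restriction is needed.

\begin{theorem}[Romero--Varanasi Inner Bound]\label{thm:rv}
Fix any $\sF\supseteq\sE$, any superposition order on $\sF$ and any input
law. The non-negative rates $(R_S:S\in\sE)$ are achievable if there are
$\hat R$ reconstructed from $R$ and
$\tilde R\in\mathcal P^{(1)}\cap\dots\cap\mathcal P^{(K)}$ such that
\begin{equation}\label{eq:bin}
\tilde R(\sG)-\hat R(\sG)\ge\gamma(\sG)
\qquad\text{for all $\le$-up-sets }\sG.
\end{equation}
\end{theorem}
\begin{proof}
We check the conditions of Theorem~\ref{thm:hash} for
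\[
\rho_S=h_S-\tilde R_S.
\]
Let $\sG$ be an up-set. Every split rate $r_{S\to T}$ with $S\in\sG$ has
$T\in\sG$, so
\begin{equation}\label{eq:dom}
R(\sG)\le\hat R(\sG).
\end{equation}
As $\sG$ is also a $\le$-up-set, \eqref{eq:bin} gives
$R(\sG)+\rho(\sG)\le h(\sG)-\gamma(\sG)=H(U_\sG|Q)$. This is \eqref{eq:enc}.

Let $\sB$ be a down-set of $\sW_j$, and list its members by non-increasing
size. If $S\in\sB$ and $T>S$, then $T$ strictly contains $S$, so $T$ either
lies in $\sW_j\setminus\sB$ or precedes $S$ in the list. By the chain rule,
and because conditioning cannot increase entropy,
$H(U_\sB|U_{\sW_j\setminus\sB},Q)\le h(\sB)$. As $\sB$ is also a
$\le$-down-set, \eqref{eq:pack} gives
\[
\rho(\sB)\ge H(U_\sB|U_{\sW_j\setminus\sB},Q)
-I(U_\sB;Y_j|U_{\sW_j\setminus\sB},Q)
=H(U_\sB|U_{\sW_j\setminus\sB},Y_j,Q).
\]
This is \eqref{eq:dec}.
\end{proof}

The codebook construction in \cite{rv} also presumes
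$\tilde R_S\ge\hat R_S$ for each $S$, so that its bins are non-empty. The
proof above does not need this.

\subsection{Specialization to Superposition Coding}
The bound without binning, \cite[Theorem~1]{rv}, concerns input laws with
\begin{equation}\label{eq:factor}
p(q,u_\sF)=p(q)\prod_{S\in\sF}p(u_S|u_{>S},q).
\end{equation}

\begin{corollary}\label{cor:sup}
Suppose that \eqref{eq:factor} holds. The non-negative rates $(R_S:S\in\sE)$
are achievable if some $\hat R$ reconstructed from $R$ lies in
$\mathcal P^{(1)}\cap\dots\cap\mathcal P^{(K)}$. Moreover, the projection of
$\mathcal P^{(j)}$ onto the coordinates in $\sW_j$ is a polymatroid.
\end{corollary}
\begin{proof}
Let $\sG$ be a $\le$-up-set. Summing \eqref{eq:factor} over the $u_S$ with
$S\notin\sG$, smallest sets first, leaves
$p(u_\sG|q)=\prod_{S\in\sG}p(u_S|u_{>S},q)$. Hence
\begin{equation}\label{eq:additive}
H(U_\sG|Q)=h(\sG).
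\end{equation}
So $\gamma(\sG)=0$, and Theorem~\ref{thm:rv} applies with $\tilde R=\hat R$.
The polymatroid property is checked in Appendix~\ref{app:poly}.
\end{proof}

\subsection{The Minkowski Sum Form}
Let $e_S$ be the unit vectors of $\mathbb R^\sF$, and let $\mathcal C$ be
the cone generated by the vectors $e_S-e_T$ with $S\in\sE$, $T\in\sF$ and
$S\subsetneq T$. The following gives \cite[Theorem~2]{rv}.

\begin{corollary}\label{cor:mink}
Suppose that \eqref{eq:factor} holds. Every non-negative vector in
$\bigl(\bigcap_j\mathcal P^{(j)}\bigr)+\mathcal C$ that vanishes outside
$\sE$ is achievable.
\end{corollary}
\begin{proof}
Write the vector as $R=\hat R+\Delta$, with
$\hat R\in\bigcap_j\mathcal P^{(j)}$ and $\Delta\in\mathcal C$. Each
generator of $\mathcal C$ has a non-positive sum over every up-set, so
\eqref{eq:dom} holds. That is the only property of reconstruction used in
the two preceding proofs.
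\end{proof}

\section{Conclusion}
The groupcasting inner bounds of \cite{rv} follow from a one-shot bound, the
law of large numbers and the substitution $\rho_S=h_S-\tilde R_S$. Neither
the split rates nor the superposition order enters the structure of the
code. The up-sets in the binning constraints and the down-sets in the
decoding constraints have the same origin: the hashes that two tuples are
forced to share are always indexed by an up-set.

\appendices
\section{One-Shot Hashing Lemma Proof}\label{app:hash}
The claimed bound is an average over $Q$. It is therefore enough to prove it
for constant $Q$, and to apply the result to the conditional law given the
best value of $Q$. Write $u=u_\sF$ and $y=(y_1,\dots,y_K)$.

\emph{The code.} For each $S\in\sF$ and each value of $u_{\up S}$, draw
strings
\[
f_S(u_{\up S})\in\{0,1\}^{k_S},\qquad g_S(u_{\up S})\in\{0,1\}^{l_S}.
\]
Also draw check values $c_S\in\{0,1\}^{l_S}$. All of these are uniform,
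mutually independent and known to every terminal. Let $f(u)$, $g(u)$ and $c$
be the corresponding tuples over $S\in\sF$. For $S\in\sW_j$ we have
$\up S\subseteq\sW_j$, so $f_S$ and $g_S$ can be evaluated from $u_{\sW_j}$
alone.

Given the message tuple $m$, the encoder draws $(u,x)$ from $p(u,x)$
conditioned on $f(u)=m$ and $g(u)=c$, and sends $x$. Receiver $j$ draws a
value $v$ of $U_{\sW_j}$ from $p(v|y_j)$ conditioned on
$g_S(v_{\up S})=c_S$ for all $S\in\sW_j$. It outputs
$(f_S(v_{\up S}):S\in\sW_j)$, which is correct whenever $v=u_{\sW_j}$. The
terminals sample independently, and a terminal whose conditional law is
undefined acts arbitrarily.

\emph{The probability of success.} For $(u,y)$ with $p(u,y)>0$, define
\begin{align*}
Z_0&=2^{k(\sF)+l(\sF)}\sum_{v}p(v)\,
\mathbf 1\{f(v)=f(u),\ g(v)=g(u)\},\\
Z_j&=\sum_{v}\frac{p(v|y_j)}{p(u_{\sW_j}|y_j)}\,
\mathbf 1\{g_S(v_{\up S})=g_S(u_{\up S})\text{ for all }S\in\sW_j\}.
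\end{align*}
Here $v$ runs over the values of $U_\sF$ in $Z_0$, and over those of
$U_{\sW_j}$ in $Z_j$. Each sum is positive, because it includes the term in
which $v$ agrees with $u$.

Fix $f$ and $g$. The pair $(m,c)$ equals $(f(u),g(u))$ with probability
$2^{-k(\sF)-l(\sF)}$. So the probability that this happens, the encoder
draws $u$, and the channel outputs $y$ is exactly $p(u,y)/Z_0$. Given this
event, receiver $j$ draws $u_{\sW_j}$ with probability $1/Z_j$,
independently of the other receivers. Summing over $(u,y)$ and averaging over
$f$ and $g$, we get
\begin{equation}\label{eq:jensen}
\Pr\{\text{success}\}
\ \ge\ \sum_{u,y}p(u,y)\,\Ex_{f,g}\prod_{j=0}^K\frac1{Z_j}
\ \ge\ \sum_{u,y}p(u,y)\prod_{j=0}^K\frac1{\Ex_{f,g}Z_j}.
\end{equation}
The last step is Jensen's inequality, used as in \cite{oneshot}. The
function $1/(z_0\cdots z_K)=\exp(-\sum_j\ln z_j)$ is jointly convex for
positive arguments, so no independence among the $Z_j$ is required.

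\emph{The collision count.} Let $\sW$ be $\sF$ or one of the $\sW_j$. For a
value $v$ of $U_\sW$, put
\[
\sG(v)=\{S\in\sW:v_{\up S}=u_{\up S}\}.
\]
This is an up-set, because $T\supseteq S$ implies $\up T\subseteq\up S$, and
$v$ agrees with $u$ on it. For $S\in\sG(v)$, the hashes of $v$ and $u$
coincide. For $S\in\sW\setminus\sG(v)$, they are evaluated at different
arguments. The values of $f_S$ then coincide with probability $2^{-k_S}$ and
those of $g_S$ with probability $2^{-l_S}$, all independently.

Group the terms of each $Z_j$ by the value $\sG$ of $\sG(v)$, and enlarge
each group to all $v$ with $v_\sG=u_\sG$. This gives
\[
\Ex_{f,g}Z_0\le\sum_{\text{up-sets }\sG}2^{k(\sG)+l(\sG)}p(u_\sG),
\qquad
\Ex_{f,g}Z_j\le\sum_{\text{up-sets }\sG\subseteq\sW_j}
2^{-l(\sW_j\setminus\sG)}\frac{p(u_\sG|y_j)}{p(u_{\sW_j}|y_j)}.
\]
With $\sB=\sW_j\setminus\sG$, the right sides are the values of
\eqref{eq:D0} and \eqref{eq:Dj} at $(u,y)$. Substituting in
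\eqref{eq:jensen} proves the bound for the random code. Some realization of
$f$, $g$, $c$ and the terminals' private randomness does at least as well as
the average, and it defines a deterministic code. \hfill$\square$

\section{Polymatroid Property in Corollary~\ref{cor:sup}}\label{app:poly}
A polymatroid on $\sW_j$ is a set
$\{r\ge0:r(\sA)\le\psi(\sA)\text{ for all }\sA\subseteq\sW_j\}$, where
$\psi$ is non-decreasing and submodular and $\psi(\emptyset)=0$. For a
$\le$-down-set $\sB$ of $\sW_j$, let $\phi(\sB)$ be the right side of
\eqref{eq:pack}. Then
\begin{align*}
\phi(\sB)&=H(Y_j|U_{\sW_j\setminus\sB},Q)-H(Y_j|U_{\sW_j},Q)\\
&=h(\sB)-H(U_{\sW_j}|Y_j,Q)+H(U_{\sW_j\setminus\sB}|Y_j,Q),
\end{align*}
where the second expression uses \eqref{eq:additive} for the $\le$-up-sets
$\sW_j$ and $\sW_j\setminus\sB$. The first expression shows that $\phi$ is
non-decreasing with $\phi(\emptyset)=0$. The second shows that $\phi$ is
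submodular on $\le$-down-sets, because $h$ is additive and entropy is
submodular.

For $\sA\subseteq\sW_j$, let $\overline{\sA}$ be the smallest $\le$-down-set
of $\sW_j$ containing $\sA$, and put $\psi(\sA)=\phi(\overline{\sA})$. Since
$\overline{\sA\cup\sA'}=\overline{\sA}\cup\overline{\sA'}$ and
$\overline{\sA\cap\sA'}\subseteq\overline{\sA}\cap\overline{\sA'}$, the
function $\psi$ inherits all three properties. For $r\ge0$ we have
$r(\sA)\le r(\overline{\sA})$, so the constraints $r(\sA)\le\psi(\sA)$
define the same set as \eqref{eq:pack}. \hfill$\square$

\end{document}
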